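# The Exact Price of Distributed Transaction Scheduling in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharded blockchain splits its nodes into $s$ shards that process transactions in parallel. Adhikari, Busch, and Popovic schedule a batch of transactions without a central leader by clustering the shard graph. They pay a factor $O(\log d\cdot\log s)$ over centralized scheduling, where $d$ is the largest distance from a transaction to an object it accesses. We determine how far this overhead can be reduced. The model is synchronous, a transaction runs for a time proportional to its distance from its farthest object, and local computation and message size are unrestricted.

First, we show that clustering is necessary on every shard graph. If a distributed scheduler, even a randomized one, has expected makespan at most $\alpha\cdot\mathrm{OPT}+O(d)$ on all batches, then at every scale the graph has a clustering with $\lfloor\alpha\rfloor$ sublayers and bounded stretch. This lower bound allows large transactions, and many transactions and objects per shard. Next, we give a matching deterministic scheduler. Hence, for every family of shard graphs, the infimum of the achievable factors $\alpha$ is exactly the Assouad–Nagata dimension of the family plus one. It is $2$ for lines and butterflies, $3$ for planar graphs, and $g+1$ for grids of fixed dimension $g$. Finally, we show that the optimal competitive ratio on the hypercube is $\Theta(\log s/\log\log s)$.

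## I. Introduction

Sharding raises the throughput of a blockchain by dividing its nodes into groups, called *shards*, each responsible for some of the objects (accounts). A transaction appears at its *home shard* and accesses up to $k$ objects, which may be held by distant shards. Transactions that update a common object *conflict* and must run one after the other. A scheduler chooses their starting times so as to minimize the *makespan*, the time at which the whole batch is finished.

Adhikari, Busch, and Popovic [1] study this problem on a weighted shard graph $G_s$. Their distributed scheduler uses a hierarchy of clusters, with one layer per distance scale and $O(\log s)$ sublayers per layer. A centralized scheduler of approximation ratio $\mathcal A$ runs inside each cluster, and the sublayers take turns. This gives competitive ratio $O(\mathcal A\cdot\log d\cdot\log s)$ [1, Theorem 4]. The same overhead is charged on lines, grids, butterflies, and hypercubes.

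The factor $\mathcal A$ reflects computational hardness. The other factors pay for missing information, since a shard must act before it hears from remote shards. We ask how much of this second cost is unavoidable. A better clustering could have fewer sublayers, and a scheduler that looks at the actual conflicts might avoid clusters altogether. We prove that the second possibility gains nothing in the leading constant. On every family of topologies, the price of distribution is the least number of sublayers in a clustering of bounded stretch.

| Shard graphs | Overhead in [1] | Optimal value (this paper) |
|---|---|---|
| Any family $\mathcal G$ | $O(\log d\log s)$ | $\alpha^*=\dim_N\mathcal G+1$ |
| Lines, butterflies | $O(\log d\log s)$ | $\alpha^*=2$ |
| Planar graphs | $O(\log d\log s)$ | $\alpha^*=3$ |
| Grids of fixed dimension $g$ | $O(\log d\log s)$ | $\alpha^*=g+1$ |
| Hypercube | $O(\log d\log s)$ | competitive ratio $\Theta(\log s/\log\log s)$ |

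*Table I. Summary of results with unrestricted local computation. Here $\alpha^*$ is the infimum of the factors $\alpha$ for which makespan $\alpha\cdot\mathrm{OPT}+O(d)$ is achievable, and $\dim_N$ is the Assouad–Nagata dimension.*

### A. Contributions

- **Lower Bound for Every Shard Graph:** From any distributed scheduler with expected makespan at most $\alpha\cdot\mathrm{OPT}+\beta d$, we extract a clustering with $\lfloor\alpha\rfloor$ sublayers at every scale. Its stretch depends only on $\alpha$ and $\beta$ (Theorem 1). The proof needs no complexity assumption, and the scheduler may know the graph and use shared randomness. The hard batches have size polynomial in $s$ for fixed $\alpha,\beta$. They place many transactions and objects at a shard, and $k$ may grow with $s$.

- **Matching Distributed Scheduler:** Given clusterings of bounded stretch with $t$ sublayers, we obtain makespan $(1+\varepsilon)t\mathcal A\cdot\mathrm{OPT}+O(d)$ without knowing $d$ or $\mathrm{OPT}$ (Theorem 2). The factor $\log d$ disappears. With optimal schedules inside clusters, the two bounds meet (Corollary 1).

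- **Lines and Grids:** On grids of fixed dimension $g$, the lower bound $g+1$ holds even with one transaction and one object per shard. It then suffices to take $k$ constant, depending on $g,\alpha,\beta$ (Corollary 4).

- **Hypercube:** Every distributed scheduler has competitive ratio $\Omega(\log s/\log\log s)$, even with one transaction per shard and $k=O(\log^3 s)$. With unrestricted local computation this ratio is attained (Theorem 3).

**Paper Organization:** Section II discusses related work, and Section III defines the model. Section IV proves the general lower bound. Section V gives the matching scheduler. Section VI treats specific shard graphs, and Section VII concludes.

## II. Related Work

The schedulers of [1], their dynamic successors [2], and the transactional memory schedulers of [3] use the hierarchical sparse covers of [4]. It is shown in [2] that approximating the optimal schedule within $(\min\{k,\sqrt s\})^{1-\epsilon}$ is NP-hard. That bound concerns computation and already holds on a clique. It does not address the overhead of distribution.

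Clusterings with sublayers are known as network decompositions [5]. With bounded stretch at all scales, they define the Assouad–Nagata dimension [6], [7]. It is well known that a decomposition with $t$ classes gives a $t$-approximate graph coloring [8]. Dimension has likewise been used for upper bounds in Borel coloring [9] and in local approximation of dominating sets [10]. These results derive an algorithm from a decomposition. Theorem 1 goes in the opposite direction, and we know of no earlier converse that holds for every graph.

The closest lower bounds concern distributed coloring. Linial [11] runs an algorithm on a graph that is locally easy but globally hard to color. Bogdanov [12] uses topology to construct small locally $c$-colorable graphs of chromatic number at least $t(c-1)+1$. From these graphs, Coiteux-Roy et al. [13] derive nearly tight worst-case bounds for approximate coloring. Balliu et al. [14] prove lower bounds for networks that are known in advance, using networks of high girth. In these works the network is chosen to suit the proof. We also use locally easy instances, but we must build them on an arbitrary given network.

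Our conflict graph is a restricted power of a complete graph. Such powers appear in hardness reductions for coloring [15], and we analyze ours with sunflowers [16]. The new step is to restrict to step functions on an ordered set of shards, so that Helly's property of intervals selects a cluster center. Other borrowed techniques are credited where they are used.

## III. Technical Preliminaries

**Blockchain Sharding Model.** The shard graph $G_s$ is a set $V$ of $s$ shards with an integer-valued metric $\mathrm{dist}$. A message from $x$ to $y$ takes $\mathrm{dist}(x,y)$ rounds. We write $B(x,\rho)$ for the set of shards within distance $\rho$ of $x$. As in [1], consensus inside a shard lets us treat it as one reliable process. Unless stated otherwise, a shard may hold any number of objects and be the home of any number of transactions.

**Transactions and Schedules.** Each transaction updates all objects that it accesses, so two transactions conflict when they share an object. Let $d(T)$ be the largest distance from the home of $T$ to one of its objects, taken to be at least $1$. Following the four-step commit procedure of [1], $T$ runs for $4d(T)$ rounds.

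A *schedule* gives each $T$ an integer starting time $\mathrm{st}(T)\ge0$ such that conflicting transactions have disjoint intervals $[\mathrm{st}(T),\mathrm{st}(T)+4d(T))$. For a batch, $\mathrm{OPT}$ is the least makespan and $d=\max_T d(T)$. Note that $\mathrm{OPT}\ge4d$.

**Distributed Schedulers.** Every shard knows $G_s$ and the locations of the objects. At time $0$ it learns its own transactions, and it decides when to start them. Shards may share a random string, but the schedule must be valid for every string. All communication time counts toward the makespan. Our lower bounds use only validity and the following property.

> **Causality.** Fix the random string. If two batches have the same transactions with homes in $B(x,u)$, then shard $x$ starts the same transactions at each time up to $u$ in both.

**Definition 1 (Competitiveness).** For $\alpha\ge1$ and $\beta\ge0$, a scheduler is *$(\alpha,\beta)$-competitive* if its expected makespan on every batch is at most $\alpha\cdot\mathrm{OPT}+\beta d$. It is *$R$-competitive* if it is $(R,0)$-competitive. For a family $\mathcal G$, let $\alpha^*(\mathcal G)$ be the infimum of the $\alpha$ for which, with one common $\beta$, every graph in $\mathcal G$ has an $(\alpha,\beta)$-competitive distributed scheduler.

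**Definition 2 (Clustering).** A *$(t,\sigma)$-clustering at scale $r$* partitions $V$ into clusters of diameter at most $\sigma r$ and assigns each cluster to one of $t$ *sublayers*. Distinct clusters in the same sublayer must be more than $r$ apart. We call $\sigma$ the *stretch*. Scales are positive integers.

The *Assouad–Nagata dimension* $\dim_N\mathcal G$ is the least value of $t-1$ for which, with one common $\sigma$, every graph in $\mathcal G$ has a $(t,\sigma)$-clustering at every scale. It is infinite if there is no such $t$.

A collection of disjoint clusters is *$(t,r)$-sparse* if every set of diameter at most $r$ meets at most $t$ of them. The next lemma is standard (see [6]).

**Lemma 1.** *A $(t,2tr)$-sparse partition of $V$ into clusters of diameter at most $2tr\sigma$ yields a $(t,2t(\sigma+1))$-clustering at scale $r$.*

*Proof.* Let $N_j(x)$ be the set of clusters that meet $B(x,jr)$. These sets grow with $j$, and $|N_0(x)|=1$ while $|N_t(x)|\le t$. Hence some $j=j(x)<t$ satisfies $N_j(x)=N_{j+1}(x)$. Group the shards by the pair $(j(x),N_{j(x)}(x))$, and use $j(x)$ as the sublayer.

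If $j(x)=j(y)=j$ and $\mathrm{dist}(x,y)\le r$, then $N_j(y)\subseteq N_{j+1}(x)=N_j(x)$, and symmetrically. So $x$ and $y$ are in the same group. All shards of a group are within $tr$ of one original cluster, which gives the diameter bound. ∎

## IV. Lower Bound for Distributed Schedulers

We construct a batch that can be scheduled in $c$ time slots near any one shard. A competitive scheduler must therefore finish the whole batch in about $\alpha c$ slots. We then show that in any such schedule, each shard devotes almost $c$ slots to one nearby *center*. Nearby shards with different centers devote disjoint sets of slots to them, so at most $\lfloor\alpha\rfloor$ centers can meet.

### A. The Batch

**Parameters.** Given $\alpha$ and $\beta$, choose $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and an integer $t$, such that
$$(1+\varepsilon)^3\alpha<(1-\varepsilon)(t+1).\tag{1}$$
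Let $q=2t+1$ and $\lambda=2+3/\varepsilon$. Let $c$ be the least multiple of $1/\varepsilon$ that is at least $\max\{\beta/\varepsilon,\ 2q^2(t+1)/\varepsilon^2\}$, and let $w=\varepsilon c$. For a scale $r$, put
$$p=4(\lambda-2)r,\qquad P=4(\lambda+1)r,\qquad H=(1+\varepsilon)(\alpha c+\beta)P,\qquad M=\lfloor H/p\rfloor .$$
Since $P/p=1+\varepsilon$ and $\beta\le\varepsilon\alpha c$, we have $M\le(1+\varepsilon)^3\alpha c$. By (1) and the choice of $c$,
$$M<(t+1)(c-w)\qquad\text{and}\qquad 2q^2M<w^2.\tag{2}$$
The batch also depends on a radius $\Delta\ge H$.

**Homes.** An *$r$-component* is a connected component of the graph that joins shards at distance at most $r$. Call $x$ *anchored* if some shard $\varphi(x)$ satisfies $(\lambda-1)r<\mathrm{dist}(x,\varphi(x))\le\lambda r$. Let $X$ be the union of the $r$-components in which every shard is anchored.

If $x$ is not anchored, steps of length at most $r$ cannot leave $B(x,(\lambda-1)r)$. So every $r$-component outside $X$ has diameter at most $2\Delta$.

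**Transactions.** Number the shards $1,\dots,s$, and order $B_x=B(x,\Delta)$ by these numbers. A *cut* of $B_x$ is a partition of it into at most $q$ intervals of this order. A *pattern at $x$* is a function $f:B_x\to\{1,\dots,c\}$ that is constant on each part of some cut.

The batch $\mathcal T$ has one transaction $T_{x,f}$, with home $x$, for every $x\in X$ and every pattern $f$ at $x$. There are at most $s^qc^q$ transactions.

**Objects.** Consider each unordered pair $T_{x,f},T_{y,f'}$ such that
$$\mathrm{dist}(x,y)\le r\qquad\text{and}\qquad f(z)\ne f'(z)\ \text{ for all } z\in B_x\cap B_y .$$
Create an object accessed by just these two transactions, and place it at $\varphi(x)$ or at $\varphi(y)$. Its distance from either home lies between $(\lambda-2)r$ and $(\lambda+1)r$.

Every transaction gets an object, since $T_{x,f}$ conflicts with $T_{x,f+1}$, where addition is modulo $c$. Thus all running times lie in $[p,P]$.

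### B. Analysis of the Batch

**Lemma 2 (Upper Bound).** *Let $\mathcal T'\subseteq\mathcal T$. Suppose that for each connected component of its conflict graph, some shard $z$ is within distance $\Delta$ of all homes in the component. Then $\mathrm{OPT}(\mathcal T')\le cP$. Hence an $(\alpha,\beta)$-competitive scheduler has expected makespan at most $(\alpha c+\beta)P$ on $\mathcal T'$.*

*Proof.* Start $T_{x,f}$ at time $(f(z)-1)P$. Conflicting patterns differ at $z$, so this is a schedule. Also $d\le P$. ∎

**Lemma 3 (Extracting Clusters).** *Take any schedule of $\mathcal T$. Let $Y$ be the set of shards in $X$ whose transactions all finish by time $H$. Then $Y\cup(V\setminus X)$ has a $(t,r)$-sparse partition into clusters of diameter at most $2\Delta$.*

*Proof.* For $x\in Y$, give the pattern $f$ at $x$ the color $\lfloor \mathrm{st}(T_{x,f})/p\rfloor\in\{0,\dots,M-1\}$. Conflicting transactions start at least $p$ rounds apart, so they get different colors. Therefore:

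> $(*)$ If patterns at $x,y\in Y$ have the same color and $\mathrm{dist}(x,y)\le r$, then they agree at some point of $B_x\cap B_y$.

Say that a color $\gamma$ is *pinned at $(x,I,a)$* if there are a cut of $B_x$ with $I$ as a part, and patterns $f_1,\dots,f_{2q}$ at $x$ of color $\gamma$, such that:

- each $f_i$ is constant on every part of the cut;
- all $f_i$ equal $a$ on $I$;
- on every other part, the $f_i$ take $2q$ distinct values.

When $I=B_x$, the $f_i$ coincide, which is allowed.

**Step 1.** *For $x\in Y$, every cut of $B_x$ has a part $I$ with more than $c-w$ values $a$ for which some color is pinned at $(x,I,a)$.*

For a cut with one part, all $c$ values qualify. Otherwise, let the parts be $I_1,\dots,I_j$ with $2\le j\le q$, and suppose that the claim fails. For each $i$, choose a set $S_i$ of $w$ values $a$ for which no color is pinned at $(x,I_i,a)$. Identify $S_i$ with $\mathbb Z_w$, and consider the $w^j$ patterns in the box $S_1\times\dots\times S_j$.

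Fix $i$ and $a\in S_i$. Adding $1$ to all coordinates except the $i$-th divides the patterns with value $a$ on $I_i$ into $w^{j-2}$ orbits of size $w$. The patterns in an orbit take distinct values on every other part. So no orbit contains $2q$ patterns of one color.

Now fix a pattern $f$ in the box. By $(*)$, every pattern of the same color agrees with $f$ on one of the at most $q$ parts. Hence this color covers fewer than $2q^2w^{j-2}$ patterns of the box. Summing over the colors gives $w^2<2q^2M$, contrary to (2).

**Step 2.** *If $\gamma$ is pinned at $(x,I,a)$ and at $(y,I',a')$, with $\mathrm{dist}(x,y)\le r$, then $I\cap I'\ne\emptyset$ and $a=a'$. The case $x=y$ is included.*

Let $f_1,\dots,f_{2q}$ witness the first pin, and let $f'$ be one of the patterns witnessing the second. Each of the two cuts is determined by at most $q-1$ thresholds in $\{1,\dots,s\}$. Together they divide $B_x\cap B_y$ into at most $2q-1$ cells.

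On a cell outside $I$, the pattern $f'$ agrees with at most one $f_i$. So some $f_i$ agrees with $f'$ nowhere outside $I$. By $(*)$, the pattern $f'$ takes the value $a$ at a point of $I$.

This holds for all $2q$ choices of $f'$. On each of the at most $q-1$ parts other than $I'$, at most one choice takes the value $a$. Hence some choice takes the value $a$ only inside $I'$. Its point lies in $I\cap I'$, and $a=a'$.

**Step 3.** *Each $x\in Y$ has a center $z(x)\in B_x$ such that more than $c-w$ colors are pinned at triples of the form $(x,\{z(x)\},a)$.*

Let $\gamma$ be a color that is pinned at some triple $(x,I,a)$. By Step 2, all intervals $I$ for which this happens intersect pairwise. Being intervals, they have a common point $z_\gamma$.

List the at most $M$ points $z_\gamma$ in increasing order, with repetitions, and mark every $(c-w)$-th entry. By (2), there are at most $t$ marks. Cut $B_x$ into the marked points, as singletons, and the intervals before, between, and after them. This gives at most $2t+1=q$ parts. A part without a marked point contains fewer than $c-w$ entries of the list.

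Let $I$ be the part given by Step 1. By Step 2, its more than $c-w$ values belong to distinct colors $\gamma$, and $z_\gamma\in I$ for each of them. So $I$ is a marked singleton, which we call $\{z(x)\}$.

**Step 4.** If $\mathrm{dist}(x,y)\le r$ and $z(x)\ne z(y)$, then by Step 2 the two sets of colors from Step 3 are disjoint. By (2), the map $z$ therefore takes at most $t$ values on any subset of $Y$ of diameter at most $r$.

Take as clusters the sets $\{x\in Y:z(x)=v\}\subseteq B(v,\Delta)$, together with the $r$-components outside $X$. A set of diameter at most $r$ lies in one $r$-component, so it meets at most $t$ clusters. ∎

### C. From Schedulers to Clusterings

Against a deterministic scheduler, causality will give $Y=X$ at once. A randomized scheduler may instead be late at a different shard for each random string. To expose this, we first obtain a random partition that rarely splits a ball, using a random radius as in [17].

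**Lemma 4 (Padded Partitions).** *Suppose that $G_s$ has an $(\alpha,\beta)$-competitive distributed scheduler, and let $0<\delta<1/2$. There is $\sigma'=\sigma'(\alpha,\beta,\delta)\ge1$ with the following property. For every $h\ge1$, there is a random partition of $V$ into sets of diameter at most $\sigma'h$ in which each ball $B(x,h)$ lies in one set with probability at least $1-2\delta$.*

*Proof.* Construct the batch with $(\alpha/\delta,\beta/\delta)$ in place of $(\alpha,\beta)$. Use $\varepsilon=1/2$, $t=\lceil7\alpha/\delta\rceil$, $r=\lceil8th/\delta\rceil$, and $\Delta=H$. Condition (1) holds.

For $x\in X$, consider the sub-batch with homes in $B(x,H)$. By Lemma 2, its expected makespan is at most $(\alpha c+\beta)P\le\delta H$. By Markov's inequality and causality, the run on the full batch has $x\in Y$ with probability at least $1-\delta$. Lemma 3 thus gives random $(t,r)$-sparse clusters $K_1,K_2,\dots$ that cover each fixed shard with probability at least $1-\delta$.

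Independently, draw $\rho$ uniformly from $[0,r/4]$. Put each shard $y$ in the set with the least index $i$ such that $\mathrm{dist}(y,K_i)\le\rho$. Shards with no such index become singletons. All diameters are at most $2H+r/2\le\sigma'h$ for a suitable $\sigma'$.

If $x$ is covered, then $B(x,h)$ can be split only when $|\mathrm{dist}(x,K_i)-\rho|\le h$ for some $i$. Such a cluster meets $B(x,r/2)$, so there are at most $t$ candidates. The probability of a split is at most $t\cdot8h/r\le\delta$. ∎

**Theorem 1.** *For all $\alpha\ge1$ and $\beta\ge0$ there is $\sigma=\sigma(\alpha,\beta)$ such that every shard graph with an $(\alpha,\beta)$-competitive distributed scheduler, deterministic or randomized, has an $(\lfloor\alpha\rfloor,\sigma)$-clustering at every scale.*

*Moreover, a deterministic $R$-competitive scheduler yields a $(\lceil7R\rceil,O(R^5))$-clustering at every scale.*

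*Proof.* Take $t=\lfloor\alpha\rfloor$, and take $\varepsilon$ small enough for (1). Fix a scale $r$. Apply Lemma 4 with $\delta=\varepsilon/4$ and $h=H+r$, and construct $\mathcal T$ with $\Delta=\sigma'h$. We claim that some random string gives $Y=X$.

Suppose not. Then for each string $\omega$, some shard $x_\omega$ has a transaction that finishes after time $H$. Draw the partition of Lemma 4 independently of $\omega$. Let $\mathcal T'$ consist of the transactions whose home $y$ has $B(y,r)$ inside one set of the partition.

Conflicting transactions of $\mathcal T'$ have their homes in the same set, and this set has diameter at most $\Delta$. By Lemma 2, for each partition the expected makespan on $\mathcal T'$ is at most $(\alpha c+\beta)P$.

On the other hand, fix $\omega$. With probability at least $1-2\delta$, the ball $B(x_\omega,H+r)$ lies in one set. Then $\mathcal T'$ and $\mathcal T$ agree on $B(x_\omega,H)$. By causality, the late transaction is also late in $\mathcal T'$. Averaging over $\omega$, the expected makespan is at least
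$$(1-\varepsilon/2)H=(1-\varepsilon/2)(1+\varepsilon)(\alpha c+\beta)P>(\alpha c+\beta)P .$$
This contradiction proves the claim.

Lemma 3 now gives a $(t,r)$-sparse partition of $V$ with diameters at most $2\Delta$. The ratio $\Delta/r$ depends only on $\alpha$ and $\beta$. Since $r$ was arbitrary, Lemma 1 proves the first statement.

For the second statement, take $\alpha=R$, $\beta=0$, $\varepsilon=1/2$, $t=\lceil7R\rceil$, and $\Delta=H$. By Lemma 2, for each $x\in X$ the sub-batch with homes in $B(x,H)$ finishes by time $H$. Causality gives $Y=X$. Here $c=O(R^3)$ and $\Delta=O(R^4r)$, so Lemma 1 gives stretch $O(R^5)$. ∎

## V. Distributed Scheduler with Optimal Overhead

Suppose that $G_s$ has a $(t,\sigma)$-clustering at every scale, where $\sigma$ is a positive integer. The clusterings are computed in advance. Let $\mathcal{CS}$ be a deterministic centralized scheduler with approximation ratio $\mathcal A$. An exhaustive search gives $\mathcal A=1$.

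To avoid the factor $\log d$, we let all distance scales share the same $t$ time windows. Clusters of different scales are merged in the manner of the hierarchical covers of [6].

### A. Transaction Groups

Let $b=5\sigma+6$. The *level* of $T$ is the least $j\ge0$ with $d(T)\le b^j$. Its *sublayer* is the sublayer of its home in the clustering at scale $5b^j$. A *$j$-group* is a connected component of the conflict graph on the transactions of one sublayer that have level at most $j$.

**Lemma 5.** *The homes of a $j$-group form a set of diameter at most $b^{j+1}$.*

*Proof.* We use induction on $j$. For $j=0$ there are no lower groups. A $j$-group with no member of level $j$ is a $(j-1)$-group, so assume that it has such a member.

Conflicting members have homes within $2b^j$. Consider two members of level $j$ that conflict with each other, or with members of a common $(j-1)$-group. Their homes are within $2b^j+b^j+2b^j=5b^j$, so they lie in the same cluster. By connectivity, all members of level $j$ have homes in one cluster. Every other home is within $3b^j$ of that cluster. The diameter is at most $5\sigma b^j+6b^j=b^{j+1}$. ∎

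### B. Distributed Scheduling Algorithm

Fix $0<\varepsilon\le1/2$. Time is divided into consecutive *epochs*, the first starting at time $b$. The epoch starting at time $u$ consists of $t$ *windows*, one per sublayer, each of length $\ell=\lceil\varepsilon u/t\rceil$.

**Algorithm 1: WindowScheduler**

1. At time $0$, each shard sends its transactions to all shards.
2. At the start $u$ of an epoch, let $j$ be the largest integer with $b^{j+1}\le u$. Each shard computes the $j$-groups containing its own transactions.
3. For a group $C$, let $j_C$ be its largest level, and let $S_C$ be the schedule that $\mathcal{CS}$ returns on $C$. The group has a clock $v_C$, which is $0$ when this set of transactions first appears as a group.
4. At the start $u'$ of the window of its sublayer, $C$ sets $\eta=\max\{0,\ell-4b^{j_C}\}$. Each $T\in C$ that has not yet run and satisfies $v_C\le S_C(T)<v_C+\eta$ starts at time $u'+S_C(T)-v_C$. Then $v_C$ increases by $\eta$.

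By Lemma 5, the information needed in line 2 has arrived by time $u$. A current group $C$ has been a group in exactly those earlier epochs that had $j\ge j_C$. So all its homes compute the same clock.

Every transaction finishes in the window in which it starts. Conflicting transactions in one window belong to the same group and follow $S_C$. Thus the schedule is valid.

**Theorem 2.** *Algorithm 1 has makespan at most*
$$(1+4\varepsilon)\,t\mathcal A\cdot\mathrm{OPT}+O\big((\sigma^2+t\sigma/\varepsilon^2)\,d\big).$$

*Proof.* Every level $j$ in the batch satisfies $b^j\le bd$. Let $u^*=\max\{b^2d,\ 4tbd/\varepsilon^2\}$. In epochs starting at or after $u^*$, every transaction belongs to a group, and the groups no longer change. Also $4b^{j_C}\le\varepsilon\ell$ in these epochs. So each clock advances by at least a $(1-\varepsilon)/t$ fraction of the epoch's length.

A group is finished once its clock reaches the makespan of $S_C$, which is at most $\mathcal A\cdot\mathrm{OPT}$. An epoch that starts at $u$ ends by $(1+\varepsilon)u+t$. Hence the first epoch starting at or after $u^*$ starts at a time $u_1=O(u^*)$. All groups finish by
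$$(1+\varepsilon)\Big(u_1+\frac{t\mathcal A\cdot\mathrm{OPT}}{1-\varepsilon}\Big)+t .$$
Finally, $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. ∎

An $(\alpha,\beta)$-competitive scheduler is $(\alpha+\beta/4)$-competitive. So Theorems 1 and 2, with $\mathcal A=1$, give our main result.

**Corollary 1 (Exact Overhead).** *With unrestricted local computation, every nonempty family $\mathcal G$ of shard graphs satisfies*
$$\alpha^*(\mathcal G)=\dim_N\mathcal G+1,$$
*both for deterministic and for randomized schedulers. In particular, $\mathcal G$ admits a bounded competitive ratio if and only if its dimension is finite.*

### C. Analysis for General Graph

When the stretch is large, the usual doubling method has a better dependence on $\sigma$.

**Lemma 6 (Upper Bound).** *If $G_s$ has a $(t,\sigma)$-clustering at every scale, then it has a deterministic $O(t\mathcal A+\sigma)$-competitive distributed scheduler.*

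*Proof.* The shards exchange their transactions at time $0$. Phase $j=0,1,\dots$ uses the clustering at scale $2^{j+1}$. It waits $\sigma2^{j+1}$ rounds, and then has one window of length $\lceil\mathcal A\rceil2^j$ per sublayer.

Each cluster applies $\mathcal{CS}$ to all its transactions with $d(T)\le2^j$. If the resulting schedule fits in the cluster's window, the cluster executes it, skipping finished transactions. Distinct clusters in a sublayer are more than $2^{j+1}$ apart, so these transactions do not conflict across clusters. The first phase with $2^j\ge\mathrm{OPT}$ finishes the batch, and the phase lengths form a geometric series. ∎

Linial and Saks [5] show that every $s$-vertex graph can be colored with $O(\log s)$ colors so that each monochromatic component has diameter $O(\log s)$, measured in the whole graph. We apply this to the graph joining shards at distance at most $r$. Together with Lemma 6 and the second part of Theorem 1, this gives the following.

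**Corollary 2.** *Let $\kappa$ be the least integer such that $G_s$ has a $(\kappa,\kappa)$-clustering at every scale. With unrestricted local computation, the best deterministic competitive ratio on $G_s$ lies between $\Omega(\kappa^{1/5})$ and $O(\kappa)$. Moreover, $\kappa=O(\log s)$, and every shard graph has an $O(\mathcal A\log s)$-competitive distributed scheduler.*

## VI. Analysis for Specific Shard Graphs

### A. Analysis for Line, Grid, Butterfly, and Planar Graphs

Grids of dimension $g$ have Assouad–Nagata dimension at most $g$, since $\mathbb R^g$ does [6]. For the converse we use the Hex theorem [18]. It states that every $g$-coloring of $\{1,\dots,L\}^g$ has a monochromatic path between two opposite faces, where a step changes each coordinate by at most one. Hence any clustering at scale $g$ with $g$ sublayers has a cluster of diameter at least $L-1$. Lines are the case $g=1$. Planar graphs have dimension $2$ [7, Corollary 1.10].

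The butterfly has shards $(i,u)$ with $0\le i\le m$ and $u\in\{0,1\}^m$. An edge between rows $i-1$ and $i$ may change only bit $i$. At scale $r$, let band $n$ consist of the rows in $[nr,(n+1)r)$, and use the parity of $n$ as its sublayer. Within band $n$, group the shards that agree on all bits with positions outside $((n-1)r,(n+2)r)$.

Bands of equal parity are more than $r$ apart, and a path of length $r$ from band $n$ changes no bit outside this range. One sweep through the range shows that each group has diameter at most $7r$. So butterflies have dimension at most $1$. Their dimension is not $0$, because they are connected and have unbounded diameter.

**Corollary 3.** *With unrestricted local computation, $\alpha^*=2$ for lines and butterflies, $\alpha^*=3$ for planar graphs, and $\alpha^*=g+1$ for grids of fixed dimension $g$.*

On grids, the lower bound also holds in the most restricted setting considered in [1].

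**Corollary 4.** *Fix $g$, $\alpha<g+1$, and $\beta$. No sufficiently large grid $\{1,\dots,n\}^g$ has an $(\alpha,\beta)$-competitive distributed scheduler. This holds even if each shard has at most one object and one transaction, and $k$ is bounded by a constant depending on $g,\alpha,\beta$.*

*Proof.* Choose $\alpha'$ with $\alpha<\alpha'<g+1$. By Theorem 1 and the Hex theorem, some fixed grid $G'$ has no $(\alpha',2\beta)$-competitive scheduler. The proof uses only batches drawn from one finite set $\mathcal U$ of transactions, and their objects are at positive distance from their homes.

Map $G'$ into a large grid by $x\mapsto Nx$. Give each transaction and each object of $\mathcal U$ its own shard within distance $K$ of the image of its position. Here $K$ does not depend on $N$. A positive distance $\rho$ becomes a distance between $(N-2K)\rho$ and $(N+2K)\rho$.

Given an $(\alpha,\beta)$-competitive scheduler on the large grid, start $T$ in $G'$ at time $\lfloor\mathrm{st}(T)/(N-2K)\rfloor$. The lower bound on distances shows that this rule is valid and causal, and that it divides the makespan by at least $N-2K$. The upper bound shows that $\mathrm{OPT}$ and $d$ on the large grid are at most $N+2K$ times their values in $G'$. For large $N$, the rule is $(\alpha',2\beta)$-competitive on the subsets of $\mathcal U$, a contradiction. ∎

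### B. Analysis for Hypercube

Let $V=\mathbb F_2^m$ with the Hamming distance, so $s=2^m$. We assume throughout that $m$ is large. Corollary 2 determines the competitive ratio only up to a polynomial, so we argue directly.

The lower bound uses a random Cayley graph, as in [19]. It is locally bipartite by a width argument in the style of [20].

**Lemma 7 (Lower Bound).** *Every distributed scheduler on the hypercube has competitive ratio $\Omega(m/\log m)$, even on batches with at most one transaction per shard and $k\le4m^3$.*

*Proof.* Let $r=2\lceil2\log_2m\rceil$, $N=2m^3$, and $L=\lfloor m/(256r)\rfloor$. Choose $v_1,\dots,v_N$ independently, each as the sum of $r$ independent random unit vectors. We show that with positive probability:

1. for $1\le j\le L$, the sum of any $j$ of the $v_i$ has weight at least $jr/2$;
2. for every $u\in\mathbb F_2^m$, we have $\frac1N\sum_i(-1)^{\langle u,v_i\rangle}\ge-1/m$.

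For the first property, a sum of weight less than $jr/2$ requires more than $jr/4$ of its $jr$ draws to repeat an earlier coordinate. Given the earlier draws, a repeat has probability at most $jr/m\le2^{-8}$. So one sum fails with probability at most $2^{jr}2^{-2jr}\le m^{-4j}$. The total failure probability is at most $\sum_{j\ge1}(2/m)^j<1/2$.

For the second property, each term has mean $(1-2|u|/m)^r\ge0$, because $r$ is even. Hoeffding's inequality bounds the total failure probability by $2^me^{-m}<1/2$. Fix vectors with both properties.

Place one transaction $T_x$ at each shard $x$. For all $x$ and $i$, place at $x+v_i$ an object accessed by $T_x$ and $T_{x+v_i}$. Then $k=2N$, and all running times lie in $[2r,4r]$. The conflict graph is the Cayley graph generated by the $v_i$.

Let $\Delta=Lr/5$, and consider a closed walk in this graph that stays in a ball $B(x,\Delta)$. Track the set of indices $i$ used an odd number of times so far. The corresponding sum always has weight at most $2\Delta<Lr/2$. By property 1, the set never has size $L$. Its size changes by one at each step, so it stays below $L$. At the end the sum is zero, so property 1 forces the set to be empty. Thus the walk has even length. The sub-batch with homes in $B(x,\Delta)$ is therefore bipartite and has $\mathrm{OPT}\le8r$.

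Let the scheduler be $R$-competitive. If $16Rr>\Delta$, then $R>L/80$ and we are done. Otherwise, by Markov's inequality and causality, each $T_x$ finishes by time $16Rr$ in the full batch with probability at least $1/2$. For some random string, at least half of the transactions do so. Grouping them by $\lfloor\mathrm{st}(T_x)/2r\rfloor$ gives an independent set of density $\mu\ge1/(16R)$.

By property 2, all eigenvalues of the normalized adjacency matrix are at least $-1/m$. Evaluating its quadratic form on the indicator of the independent set gives $0\ge\mu^2-\mu/m$, which is Hoffman's bound. Hence $R\ge m/16$. ∎

For the upper bound, we carve out random balls as in [5]. We stop once the remaining shards form small components, following the shattering method of [21].

**Lemma 8 (Upper Bound).** *At every scale, the hypercube has an $(O(m^{4/5}),O(m/\log m))$-clustering.*

*Proof.* If $r\ge(\ln m)/400$, a single cluster suffices. Otherwise let $a=\lceil20rm/\ln m\rceil$, so that $a+r\le m/16$. Write $W(n)$ for the size of a ball of radius $n$, and put $W=W(a+r)$. Since $W(n+1)\le W(n)\,m/n$,
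$$\frac{W(a)}{W}\ge\Big(\frac{20r}{\ln m}\Big)^r\ge e^{-(\ln m)/(20e)}\ge m^{-1/50}.\tag{3}$$

Two balls of radius $a+r$ with centers at distance $\rho$ share at most $2^{1-\rho}W$ shards. Indeed, a common shard differs from one of the centers in at least half of the $\rho$ coordinates where the centers differ. A uniform shard of a ball differs from its center in $i$ given coordinates with probability at most $16^{-i}$. So each center accounts for at most $2^\rho16^{-\rho/2}W$ shards.

In one *trial*, each shard becomes a center independently with probability $1/W$. A shard $x$ is *captured* if $B(x,a+r)$ contains exactly one center, and this center lies in $B(x,a)$. The shards captured by one center form a cluster of diameter at most $2a$. Captured shards within distance $r$ have the same center. So the clusters of one trial form a sublayer.

Let $j=\lceil m^{1/4}\rceil$. A *witness* is a sequence of shards $x_1,\dots,x_j$ at pairwise distance at least $j$, all within distance $2j^2$ of $x_1$. There are at most $2^m(m+1)^{2j^3}\le4^m$ witnesses.

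Fix a witness. The probability that some center lies in two of the balls $B(x_i,a+r)$ is at most $j^22^{-j}$. Let $F_i$ be the event that the part of the $i$-th ball outside the other balls contains exactly one center, and that this center is within distance $a$ of $x_i$. These events are independent, and (3) gives
$$\Pr[F_i]\ge\big(m^{-1/50}-j2^{1-j}\big)/e\ge m^{-1/50}/3 .$$
If $F_i$ holds and no center lies in two balls, then $x_i$ is captured. So a trial captures no shard of the witness with probability at most
$$j^22^{-j}+\exp(-jm^{-1/50}/3)\le\exp(-m^{1/5}).$$

Since $4^me^{-2m}<1$, some $\lceil2m^{4/5}\rceil$ trials together capture a shard of every witness. Assign each captured shard to its cluster in the first trial that captures it. Use the $r$-components of the set of uncaptured shards as one more sublayer.

These components have diameter less than $2j^2$. Otherwise, there is a chain of uncaptured shards, with steps at most $r\le j$, from some $x_1$ to distance at least $2j^2$ from $x_1$. For each $i\le j$, the chain contains a shard $x_i$ whose distance from $x_1$ lies in $[(2i-2)j,(2i-1)j)$. These shards form an uncaptured witness, a contradiction.

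All clusters thus have diameter at most $\max\{2a,2j^2\}=O(rm/\log m)$. ∎

Lemmas 6, 7, and 8 give the following.

**Theorem 3.** *With unrestricted local computation, the optimal competitive ratio of distributed scheduling on the $s$-shard hypercube is $\Theta(\log s/\log\log s)$. This holds both for deterministic and for randomized schedulers.*

## VII. Conclusions

We showed that the clustering approach of [1] is necessary. Up to an additive $O(d)$, the optimal overhead of distributed scheduling on a family of shard graphs is its Assouad–Nagata dimension plus one. The factor $\log d$ can always be removed. The factor $\log s$ becomes a constant on lines, butterflies, planar graphs, and grids of fixed dimension. On the hypercube it can be reduced to $\log s/\log\log s$ and no further.

Two questions remain open here. The worst-case competitive ratio over all $s$-shard graphs lies between $\Omega(\log s/\log\log s)$ and $O(\log s)$, and we do not close this gap. Also, our characterization lets $k$ grow, and it would be interesting to find the exact overhead for each fixed $k$.
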